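\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\L{{\bf L}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\err{\mathrm{err}}
\def\endproof{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Sharp coding rates for individual bounded variation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A class of functions on an $n$-dimensional cube with bounded size and variation has $\ve$-entropy of order $\ve^{-n}$ in $\L^1$. We construct one code that spends $o(\ve^{-n})$ bits on each member of the class, and $o(\ve^{-n}|\log\ve|^{-n/2})$ bits along a sequence $\ve\to0$ depending on the member. A random Lipschitz function shows that the exponent $n/2$ is optimal. More precisely, an exact square summability test decides which monotone gains are possible. The test is proved in $\L^p$ for every $1\le p<\infty$ with $p\neq n/(n-1)$, and in $\L^1$ for sets of bounded perimeter when $n\ge2$.
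\end{abstract}

\section{Introduction}

The $\ve$-entropy of Kolmogorov and Tikhomirov \cite{KT} counts the bits needed to describe the worst element of a compact set with accuracy $\ve$. For the class
\[
\F_{[L,M,V]}=\left\{u\in\L^1([0,L]^n)~\Big|~\|u\|_{\L^\infty}\le M,\ |Du|((0,L)^n)\le V\right\},
\]
Dutta and Nguyen \cite{DN} bounded the $\ve$-entropy in $\L^1$ from above and below by explicit multiples of $\ve^{-n}$. For Sobolev balls this order goes back to \cite{BS}, and practical encoders attaining such orders are given in \cite{CDDD}.

The functions used for the lower bound in \cite{DN} change with $\ve$. In a computation, one usually fixes the function and then increases the accuracy. This leads to the following notion.

\begin{definition}
A code in a normed space $X$ is an increasing sequence of nonempty sets $\mathcal C_k\subset X$, $k\ge1$, with $\mathrm{Card}(\mathcal C_k)\le2^k$. For $u\in X$, the error with $k$ bits and the number of bits at accuracy $\ve$ are
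\[
\err_k(u)=\mathrm{dist}(u,\mathcal C_k),\qquad K_\ve(u)=\inf\{k~|~\err_k(u)\le\ve\}.
\]
\end{definition}

The code is chosen before the function. We ask how far the bound $\ve^{-n}$ can be improved for each fixed $u$.

The closest earlier results determine the power of $\ve$. Grohs, Klotz and Voigtlaender \cite{GKV} constructed probability measures on Sobolev and Besov balls such that, for any code, almost no function is compressed at a better power rate than the whole ball. See \cite{MRV} for general quasi-metric spaces. In a related direction, Helfter \cite{He} proved that the Hausdorff order of a H\"older ball equals its entropy exponent; see also \cite{Kl}. These statements do not decide what happens at the critical power itself. In rational approximation, individual Lipschitz functions are known to be approximated faster than their class \cite{PP}.

In the present paper we find the exact correction to the critical power. For a positive nonincreasing sequence $\rho$, one code achieves $\err_k(u)=o(\rho_kk^{-1/n})$ in $\L^1$ along a subsequence, for every $u\in\F_{[L,M,V]}$, if and only if
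\[
\sum_k\rho_k^2/k=\infty.
\]
The same holds in $\L^p$ for $p<n/(n-1)$. When $n\ge2$, the test also governs finite $p>n/(n-1)$ and sets of bounded perimeter, with a different power of $k$. No regularity of the sets is assumed. The precise statement is Theorem \ref{main} in section 3. At $p=n/(n-1)$ we obtain only a lower estimate.

The reason for the test is that oscillations of relative size $\eta$ at one scale use up an amount $\eta^2$ of a bounded quantity. This principle underlies the square function estimates of Burkholder \cite{Bu}, Dorronsoro \cite{Dor} and Jones \cite{Jo}, and Lemma \ref{sq} is a variant of the first. For sets, we sum a defect of monotonicity along lines over all scales, following an idea of Cheeger, Kleiner and Naor \cite{CKN}. We prove that this defect controls the square of the distance to a half-space. We then encode the half-spaces by prediction from the previous scale, as is done with wedgelets and surflets for smooth boundaries \cite{Do,CWBB}. The lower estimate repeats the random sign construction of \cite{DN} at all scales, with a stopping rule that keeps the gradient bounded.

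\section{Notations and preliminaries}

A dilation reduces everything to $L=1$, and we write $\F=\F_{[1,M,V]}$. We use the following notation:
\begin{itemize}
\item $|E|$ is the Lebesgue measure of $E$, $\chi_E$ its characteristic function, and $\mathrm{Per}(E)=|D\chi_E|(\R^n)$;
\item $B_R$ is the open ball of radius $R$ centered at $0$, and $e_1,\dots,e_n$ is the standard basis;
\item $\|w\|_q=\left(\sum_i\int|w^i|^q\right)^{1/q}$ for $w=(w^i)$ and $0<q<\infty$;
\item $\D_j$ is the family of dyadic subcubes of $[0,1]^n$ of side $2^{-j}$;
\item $d=n-1$ and $p^*=n/(n-1)$, with $p^*=\infty$ if $n=1$;
\item $C,c$ are positive constants depending only on $n,M,V$ and the fixed exponents.
\end{itemize}
From \cite{AFP} we use the coarea formula, the relative isoperimetric and Poincar\'e inequalities on balls, and the estimate $\|u(\cdot+h)-u\|_1\le|h|\,|Du|(\R^n)$.

Our codes come from decoders, that is, maps from finite binary strings to $X$. The set $\mathcal C_k$ consists of the images of the strings of length less than $k$, and the empty string is mapped to $0$. An integer $m$ is written in self-delimiting form with $C\log(2+|m|)$ bits, so that descriptions can be concatenated.

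We first treat cell averages. Extend $u\in\F$ by zero, so that $|Du|(\R^n)\le V+2nM$. Let $u_j$ be the step function of its averages over the dyadic cubes of side $2^{-j}$, and set
\[
v_j^i=2^j\big(u_j(\cdot+2^{-j}e_i)-u_j\big),\qquad w_0=v_0,\qquad w_j=v_j-v_{j-1}\quad(j\ge1).
\]
Here $v_j=(v_j^1,\dots,v_j^n)$. These step functions are supported in $[-1,1]^n$.

\begin{lemma}\label{sq}
Let $0<r<1\le p<\infty$. For all $u,\tilde u\in\F$,
\begin{equation}\label{sq1}
\sum_{j\ge0}\|w_j\|_r^2\le C,\qquad\|u-\tilde u\|_p\le C\sum_{j\ge0}2^{-j}\|w_j-\tilde w_j\|_p .
\end{equation}
\end{lemma}
{\bf Proof.} Fix $i$ and omit it. The translation estimate gives $\|v_j\|_1\le C$. On each dyadic cube of side $2^{1-j}$, the constant $v_{j-1}$ is the average of $\frac12\big(v_j+v_j(\cdot+2^{-j}e_i)\big)$.

Write $r=2/(2+\gamma)$, and define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=(1+|t|)^{-1-\gamma}$. Then $0\le\Phi(t)\le|t|/\gamma$ and
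\[
\Phi(b)-\Phi(a)-\Phi'(a)(b-a)\ge\frac{(b-a)^2}{2(1+|a|+|b|)^{1+\gamma}}.
\]
Apply this with $a=v_{j-1}$, once with $b=v_j$ and once with $b=v_j(\cdot+2^{-j}e_i)$. After averaging and integrating, the linear terms cancel. With $W_j=1+|v_j|+|v_{j-1}|$, we get
\[
\frac14\int w_j^2\,W_j^{-1-\gamma}\le\int\Phi(v_j)-\int\Phi(v_{j-1}).
\]
The right hand sides have sum at most $C$. By H\"older's inequality,
\[
\int|w_j|^r\le\Big(\int w_j^2\,W_j^{-1-\gamma}\Big)^{r/2}\Big(\int_{[-1,1]^n}W_j\Big)^{1-r/2},
\]
and the first estimate follows.

Two children of a dyadic cube are joined by a chain of at most $n$ steps between adjacent children. Hence $\|u_j-u_{j-1}\|_p\le C2^{-j}\|v_j\|_p$. Moreover $\|u_0\|_p\le\|v_0\|_p$, $v_j=\sum_{l\le j}w_l$, and $u_j\to u$ in $\L^p$. Applying these facts to $u-\tilde u$ gives the second estimate.
\endproof

In the rest of this section, $n\ge2$. For a measurable set $E\subset\R^n$, put
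\[
\tau_E(x,h)=\begin{cases}1&\hbox{if }\chi_E(x-h)=\chi_E(x+h)\ne\chi_E(x),\\0&\hbox{otherwise,}\end{cases}
\qquad\delta(E)=\int_{B_9}\int_{B_9}\tau_E\,dx\,dh .
\]
If $a,b,c$ denote the values of $\chi_E$ at $x-h$, $x$, $x+h$, then
\begin{equation}\label{tau}
\begin{aligned}
\tau_E&=ac(1-b)+(1-a)(1-c)b=b+ac-ab-bc\\
&=\tfrac12\big(|a-b|+|b-c|-|a-c|\big)\ \ge\ (1-2b)(a+c-1).
\end{aligned}
\end{equation}

\begin{lemma}\label{flat}
There are $C,c>0$, depending only on $n$, such that every measurable $E\subset\R^n$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] $\min\{|B_1\cap E|,|B_1\setminus E|\}\le C\delta(E)$;
\item[(b)] $\min\{|B_{15/8}\cap E|,|B_{15/8}\setminus E|\}\ge c$, and some half-space $H=\{x\cdot\nu<s\}$ with $|\nu|=1$, $|s|\le3/2$ satisfies $|(E\triangle H)\cap B_2|\le C\sqrt{\delta(E)}$.
\end{itemize}
\end{lemma}
{\bf Proof.} Write $\delta=\delta(E)$. We may assume $\delta\le\delta_0$ for a small $\delta_0>0$, since otherwise (a) holds with a large $C$.

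{\bf 1.} We claim that, given $\kappa>0$, if $\delta_0$ is small then $|(E\triangle H_0)\cap B_9|\le\kappa$ for some half-space $H_0$.

Suppose that $\delta(E_k)\to0$ and $\chi_{E_k}\to f$ weakly-$*$ in $\L^\infty$. Any two of $x-h$, $x$, $x+h$ are linear coordinates on $\R^{2n}$, and $\chi_{E_k}\otimes\chi_{E_k}\to f\otimes f$ weakly-$*$. We can therefore pass to the limit in the integral of $b+ac-ab-bc$. By (\ref{tau}), the values of $f$ satisfy
\[
ac(1-b)=(1-a)(1-c)b=0\qquad\hbox{a.e. on }B_9\times B_9 .
\]
Let $A=\{f>0\}\cap B_9$ and $U=\{x~|~\chi_A*\chi_A(2x)>0\}$. The set $U$ is open, and $f=1$ a.e. on $U$. It contains the midpoint of any two density points of $A$. Thus $U$ is exactly the set of density points of $A$, and it is convex.

The same argument applies to $\{f<1\}$. Up to a null set, $B_9$ is therefore the disjoint union of two open convex sets, on which $f=1$ and $f=0$ respectively. So $f=\chi_{H_0}$ on $B_9$ for some half-space $H_0$. Since the limit is a characteristic function, the convergence is strong in $\L^1(B_9)$. This proves the claim.

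{\bf 2.} Take $\kappa\le|B_{1/4}|/4$ and rotate so that $H_0=\{x_n<s_0\}$. Let $E'$ agree with $E$ on the slab $\{|x_n-s_0|<1/4\}$ and with $H_0$ elsewhere. Set $W=(E\triangle E')\cap B_8$.

If $x\in W$ and $|h|<1/4$, then $\tau_E(x,h)=1$ unless $x+h$ or $x-h$ lies in $E\triangle H_0$. Hence $|W|(|B_{1/4}|-2\kappa)\le\delta$, so $|W|\le C\delta$. If $|s_0|\ge5/4$, this gives (a). From now on $|s_0|<5/4$, and we note that
\begin{equation}\label{clean}
\int_{B_5}\int_{B_3}\tau_{E'}(x,h)\,dx\,dh\le\delta+C|W|\le C\delta .
\end{equation}

{\bf 3.} Write $x=(y,t)\in\R^d\times\R$. Each vertical section $E'_y$ contains $(-\infty,-3/2]$ and is contained in $(-\infty,3/2)$. Define
\[
\varphi(y)=-\tfrac32+\big|E'_y\cap(-\tfrac32,\infty)\big|,\qquad m(y,z)=\tfrac12\big(\varphi(y+z)+\varphi(y-z)\big),
\]
and let $G(y,z)=E'_y\triangle(-\infty,m(y,z))\subset[-3/2,3/2]$. For $|t|\le3/2$,
\[
\int_{-4}^4\big(\chi_{E'}(y+z,t+w)+\chi_{E'}(y-z,t-w)-1\big)\,dw=2(m-t).
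\]
The inequality in (\ref{tau}) now gives
\[
\int_{G}\int_{-4}^4\tau_{E'}\big((y,t),(z,w)\big)\,dw\,dt\ge2\int_G|t-m|\,dt\ge\tfrac12|G|^2 .
\]
By (\ref{clean}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{G}
\int_{|y|<2}\int_{|z|<1}|G(y,z)|\,dz\,dy\le C\sqrt\delta .
\end{equation}
Also $|m(y,z)-\varphi(y)|\le|G(y,z)|$.

{\bf 4.} Let $K$ be an even smooth function of integral $1$, supported in $\{|z|<1\}$. Then
\[
K*\varphi-\varphi=\int K(z)(m-\varphi)\,dz,\qquad\nabla^2(K*\varphi)=\int\nabla^2K(z)(m-\varphi)\,dz .
\]
By (\ref{G}) and two applications of the Poincar\'e inequality, there is an affine function $\ell$ with $\int_{|y|<2}|\varphi-\ell|\le C\sqrt\delta$. Since
\[
|E'_y\triangle(-\infty,\ell(y))|\le2|G(y,z)|+|\varphi(y)-\ell(y)|,
\]
the half-space $H=\{t<\ell(y)\}$ satisfies $|(E\triangle H)\cap B_2|\le C\sqrt\delta$.

In particular $|(H\triangle H_0)\cap B_2|\le\kappa+C\sqrt\delta$, where $C$ is independent of $\kappa$. As $|s_0|<5/4$, choosing $\kappa$ and then $\delta_0$ small forces $|s|\le3/2$ and gives the first assertion of (b).
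\endproof

The last lemma turns this estimate into a description of an arbitrary set of finite perimeter.

\begin{lemma}\label{sets}
There is a decoder with the following property. Let $P\ge1$ be an integer and let $E\subset[0,1]^n$ satisfy $\mathrm{Per}(E)\le P$. Then there are numbers $\eta_J>0$, $J\ge0$, with $\sum_J\eta_J^2\le C$, such that for each $J$ some self-delimiting string of length at most
\[
CP\,2^{Jd}(1+J\eta_J^2)
\]
is decoded to a set $\tilde E$ with $|E\triangle\tilde E|\le CP\eta_J2^{-J}$. Here $C$ depends only on $n$.
\end{lemma}
{\bf Proof.} {\bf 1.} Let $\omega(h)=\|\chi_E(\cdot+h)-\chi_E\|_1\le P|h|$. By (\ref{tau}), $\int\tau_E(x,h)\,dx=\omega(h)-\frac12\omega(2h)$. The following sum therefore telescopes:
\begin{equation}\label{tele}
\sum_{j\ge0}2^j\int\tau_E(x,2^{-j}h)\,dx\le P|h| .
\end{equation}
For $Q\in\D_j$ with center $x_Q$, put $r_j=4\sqrt n\,2^{-j}$, $E_Q=(E-x_Q)/r_j$ and $\delta_Q=\delta(E_Q)$. For fixed $j$, the balls $x_Q+B_{9r_j}$ have bounded overlap. Integrating (\ref{tele}) in $h$, we obtain
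\[
\sum_{j\ge0}2^{-jd}\sum_{Q\in\D_j}\delta_Q\le CP .
\]
Hence the numbers defined by
\[
\eta_J^2=4^{-J}+\frac1{P2^{Jd}}\sum_{j\le J}\sum_{Q\in\D_j}\delta_Q
\]
satisfy $\sum_J\eta_J^2\le C$. Fix $J$, and let $\eta$ be the power of two in $[\eta_J,2\eta_J)$. Then $2^{-J}\le\eta\le C$ and
\begin{equation}\label{budget}
\sum_{j\le J}\sum_{Q\in\D_j}\delta_Q\le P\eta^22^{Jd}.
\end{equation}

{\bf 2.} Call $Q$ {\it flat} if $E_Q$ satisfies (b) of Lemma \ref{flat}. In this case fix a half-space as in (b), with parameters $\pi_Q=(\nu_Q,s_Q)$, and let $z_Q\in\Z^{n+1}$ be the componentwise integer part of $\pi_Q/\eta$. By the relative isoperimetric inequality, $\D_j$ contains at most $CP2^{jd}$ flat cubes.

Every other cube is called {\it plain}. It satisfies (a), and we give it the color $1$ or $0$ according to whether $E_Q$ fills more than half of $B_1$. The {\it state} of a cube is its type together with $z_Q$ or its color.

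Let $Q\in\D_j$ have parent $\hat Q$, and put $y=(x_Q-x_{\hat Q})/r_j$, so that $|y|=1/8$. The map $x\mapsto(x+y)/2$ sends $E_Q$ onto $E_{\hat Q}$. It sends $B_{15/8}$ into $B_1$, and $B_2$ into $B_2$. This has two consequences.

First, call $Q$ {\it new} if $\hat Q$ is plain and the states of $Q$ and $\hat Q$ differ. Then the minority phase of $E_{\hat Q}$ has measure at least $c$ in $B_1$, so (a) gives $\delta_{\hat Q}\ge c$. By (\ref{budget}), there are at most $CP\eta^22^{Jd}$ new cubes up to level $J$.

Second, suppose that both cubes are flat. In the coordinates of $Q$, the half-space of $\hat Q$ has parameters $T\pi_{\hat Q}$, where $T(\nu,s)=(\nu,2s-y\cdot\nu)$. For half-spaces with unit normals and $|s|\le3/2$, $|s'|\le4$, one has
\begin{equation}\label{par}
c\,|(\nu,s)-(\nu',s')|\le|(H\triangle H')\cap B_2|\le C\,|(\nu,s)-(\nu',s')| .
\end{equation}
Indeed, for nearby parameters the two boundaries are graphs of affine functions over a fixed ball, and the remaining case follows by compactness. Therefore
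\[
|z_Q-Tz_{\hat Q}|\le C\Big(1+\big(\sqrt{\delta_Q}+\sqrt{\delta_{\hat Q}}\big)/\eta\Big).
\]
Given the state of a flat parent, the state of $Q$ can thus be written with $C\big(1+(\delta_Q+\delta_{\hat Q})/\eta^2\big)$ bits.

{\bf 3.} The string begins with $P$, $J$ and $\log_2\eta$. It then lists the positions and states of the unit cube and of all new cubes up to level $J$, using $C(J+1)$ bits for each. Finally it gives, level by level, the states of the children of flat cubes, as in step 2. Every remaining cube inherits the state of its parent. By (\ref{budget}), the total length is at most
\[
C(J+1)(1+P\eta^22^{Jd})+CP2^{Jd}\le CP2^{Jd}(1+J\eta^2).
\]
The decoder returns any one set $\tilde E$ that produces this string. The sets $E$ and $\tilde E$ have the same states on $\D_J$, and both satisfy (\ref{budget}). Using Lemma \ref{flat}, (\ref{par}) and $\sqrt\delta\le\eta+\delta/\eta$, we conclude that
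\[
|E\triangle\tilde E|\le C2^{-Jn}\Big(\sum_{Q\in\D_J\ \mathrm{flat}}\eta+\frac1\eta\sum_{Q\in\D_J}(\delta_Q+\tilde\delta_Q)\Big)\le CP\eta2^{-J}.
\]
\endproof

\section{Estimates of the coding error for individual BV functions}

We consider three settings. Each consists of a class $\mathcal S$, a space $X$ of functions on $[0,L]^n$, and a normalized error $a_k$.
\begin{itemize}
\item[(A)] $1\le p<p^*$, $\mathcal S=\F_{[L,M,V]}$, $X=\L^p$, and $a_k(u)=k^{1/n}\err_k(u)$.
\item[(B)] $n\ge2$, $p^*<p<\infty$, $\mathcal S=\F_{[L,M,V]}$, $X=\L^p$, and $a_k(u)=k^{1/(n-1)}\err_k(u)^p$.
\item[(C)] $n\ge2$, $\mathcal S=\{\chi_E~|~E\subset[0,L]^n,\ |D\chi_E|((0,L)^n)\le V\}$, $X=\L^1$, and $a_k(u)=k^{1/(n-1)}\err_k(u)$.
\end{itemize}

\begin{theorem}\label{main}
Let $L,M,V>0$. In each of the settings (A), (B), (C), the following holds.
\begin{itemize}
\item[(i)] There is one code such that, for every $u\in\mathcal S$ and every positive nonincreasing sequence $\rho$ with $\sum_k\rho_k^2/k=\infty$,
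\[
\liminf_{k\to\infty}\frac{a_k(u)}{\rho_k}=0 .
\]
In setting (A), this code also satisfies
\begin{equation}\label{sum}
\sup_{u\in\mathcal S}\ \sum_{k\ge1}\frac{a_k(u)^2}{k}<\infty .
\end{equation}
\item[(ii)] If $\rho$ is positive and nonincreasing and $\sum_k\rho_k^2/k<\infty$, there is a random element $u$ of $\mathcal S$ such that, for every code, almost surely
\[
a_k(u)\ge\rho_k\qquad\hbox{for all sufficiently large }k.
\]
In (A), $u$ is Lipschitz and increasing in each variable. In (B) and (C), it is a multiple of the characteristic function of a Lipschitz domain.
\end{itemize}
\end{theorem}

{\bf Proof.} {\it (Upper estimate)} Step 1 treats (A), and steps 2 and 3 treat (B) and (C).

{\bf 1.} Since $1-1/p<1/n$, we can choose $r<1$ with $\beta=1/r-1/p<1/n$, and then $\alpha>0$ with $\alpha+(n+\alpha)\beta<1$. For $J\ge0$ and $\eta>0$, let
\[
\F(J,\eta)=\left\{u\in\F~\Big|~\|w_j\|_r\le b_j\ \hbox{ for all }j\ge0\right\},\qquad b_j=\eta2^{\alpha|j-J|}.
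\]
We claim that $\F(J,\eta)$ is covered by $2^{C2^{Jn}}$ sets of $\L^p$-diameter at most $C\eta2^{-J}$.

We use a standard count, which underlies the entropy estimates for $\ell_r$ balls (cf.\ \cite{Sch}):
\begin{equation}\label{count}
\log\mathrm{Card}\Big\{z\in\Z^N~\Big|~\sum|z_i|^r\le m\Big\}\le C\min\{m,N\}\log\Big(2+\frac mN+\frac Nm\Big).
\end{equation}
To see it, bound the cardinality by $e^{tm}S(t)^N$, where $S(t)=\sum_{l\in\Z}e^{-t|l|^r}$. If $m\ge N$, take $t=N/m$ and use $S(t)\le Ct^{-1/r}$. If $m<N$, take $t=\log(2+N/m)$ and use $S(t)\le1+Ce^{-t}$.

The step function $w_j$ has $N_j=n2^{n(j+1)}$ coordinates. Round each of them towards zero to a multiple of
\[
\lambda_j=\eta4^{j-J}\quad\hbox{if }j\le J,\qquad\lambda_j=b_j2^{(n+\alpha)(j-J)/r}\quad\hbox{if }j>J .
\]
The resulting integer vector satisfies $\sum|z_i|^r\le2^{jn}(b_j/\lambda_j)^r$. By (\ref{count}), the logarithm of the number of outcomes for all levels together is at most
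\[
C\sum_{j\le J}2^{jn}(1+J-j)+C\sum_{j>J}2^{Jn-\alpha(j-J)}(1+j-J)\le C2^{Jn}.
\]
The rounding error in each coordinate is at most the smaller of $\lambda_j$ and the size of that coordinate. Its $\L^p$-norm is therefore at most $C\lambda_j$, and also at most $\lambda_j^{1-r/p}b_j^{r/p}$. By (\ref{sq1}), two functions with the same outcome are at distance at most
\[
C\sum_{j\le J}2^{-j}\eta4^{j-J}+C\sum_{j>J}2^{-j}\eta2^{(\alpha+(n+\alpha)\beta)(j-J)}\le C\eta2^{-J}.
\]
This proves the claim.

Given $u\in\F$, put
\[
\eta_J^2=4^{-J}+\sum_{j\ge0}4^{-\alpha|j-J|}\|w_j\|_r^2 .
\]
Lemma \ref{sq} gives $\sum_J\eta_J^2\le C$. If $\eta$ is the power of two in $[\eta_J,2\eta_J)$, then $u\in\F(J,\eta)$. Describe $u$ by $J$, $\log_2\eta$ and the index of a covering set containing it, and decode to a point of that set. This takes fewer than $C2^{Jn}$ bits and has error at most $C\eta_J2^{-J}$.

Thus $a_k(u)\le C\eta_J$ for $C2^{Jn}\le k<C2^{(J+1)n}$. This yields (\ref{sum}), which implies the rest of (i) in setting (A).

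{\bf 2.} Put $p=1$ in setting (C). We show that in (B) and (C) there is a decoder such that, for each $u\in\mathcal S$ and $J\ge0$, some string is decoded to a function $g$ with
\begin{equation}\label{zeta}
\hbox{length}\le C_12^{Jd}(1+J\zeta_J^2),\qquad\|u-g\|_p^p\le C\zeta_J2^{-J},
\end{equation}
where $\sum_J\zeta_J^2\le C$. In (C) this is Lemma \ref{sets}.

In (B), an affine change of the values allows us to assume $0\le u\le1$. For $m\ge1$ and $0\le l<2^m$, use the coarea formula to choose $t_{m,l}\in(l2^{-m},(l+1)2^{-m})$ so that $U_m=2^{-m}\sum_l\chi_{\{u>t_{m,l}\}}$ satisfies
\[
|u-U_m|\le2^{-m},\qquad|DU_m|((0,1)^n)\le|Du|((0,1)^n).
\]
Set $U_0=0$. The function $Z_m=2^m(U_m-U_{m-1})$ is integer valued with $|Z_m|\le3$, and
\[
u=\sum_{m\ge1}2^{-m}\sum_{i=1}^3\big(\chi_{\{Z_m\ge i\}}-\chi_{\{Z_m\le-i\}}\big).
\]
By the coarea formula, the six sets with index $m$ have perimeter at most an integer $P_m\le C2^m$.

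Since $p>1+1/d$, we can choose $\sigma$ with $1/d<\sigma<p-1$, and then $\theta>0$ with $\theta<\sigma d-1$ and $1+\sigma+\theta/2<p$. For each $m\le J/\sigma$, describe the six sets by Lemma \ref{sets} at level $J-\lceil\sigma m\rceil$. Discard the terms with larger $m$.

Let $\eta_{m,J}$ be the sum of the six numbers supplied by the lemma at that level. Then $\sum_J\eta_{m,J}^2\le C$ for each $m$. Hence
\[
\zeta_J^2=4^{-J(p/\sigma-1)}+\sum_{m\le J/\sigma}2^{-\theta m}\eta_{m,J}^2
\]
has sum at most $C$, and $\eta_{m,J}\le2^{\theta m/2}\zeta_J$. The length of the description, including the value of $J$, is at most
\[
C(J+1)+C\sum_m2^m2^{(J-\sigma m)d}\big(1+J2^{\theta m}\zeta_J^2\big)\le C2^{Jd}(1+J\zeta_J^2).
\]
Its error in $\L^p$ is at most
\[
C\sum_m2^{-m}\Big(2^{(1+\sigma+\theta/2)m}\zeta_J2^{-J}\Big)^{1/p}+C2^{-J/\sigma}\le C\big(\zeta_J2^{-J}\big)^{1/p}.
\]
This proves (\ref{zeta}).

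{\bf 3.} Put $k_J=\lceil3C_1\rceil2^{Jd}$. By (\ref{zeta}), $a_{k_J}(u)\le C\zeta_J$ whenever $J\zeta_J^2\le1$.

Let $\rho$ be as in (i), and fix $t>0$. By monotonicity, $\sum_J\rho_{k_J}^2=\infty$. Cauchy's condensation test then gives
\[
\sum_{J\ge1}\min\{t^2\rho_{k_J}^2,\,1/J\}=\infty .
\]
Since $\sum_J\zeta_J^2<\infty$, infinitely many $J$ satisfy $\zeta_J^2\le\min\{t^2\rho_{k_J}^2,1/J\}$. For these, $a_{k_J}(u)\le Ct\rho_{k_J}$. As $t$ is arbitrary, (i) follows.

\medskip
{\it (Lower estimate)} Let $q\ge1$ be an integer and let $\rho$ be as in (ii). We construct a random $2$-Lipschitz function $\varphi$ on $[0,1]^q$, vanishing on the boundary, such that for all large $k$
\begin{equation}\label{ball}
\mathbb P(\varphi\in Y)\le4^{-k}\quad\hbox{for every Borel set }Y\subset\L^1\hbox{ with }\mathrm{diam}(Y)\le\rho_kk^{-1/q}.
\end{equation}

{\bf 1.} Fix a nonzero $\psi\in\mathcal C_c^\infty((0,1)^q)$ with $|\psi|\le1$ and $|\nabla\psi|\le1$. Put $c_0=\|\psi\|_1$, and fix an even integer $R\ge32/c_0$. A cube of level $j$ is a subcube $Q=R^{-j}(\iota+[0,1]^q)$ of $[0,1]^q$ with $\iota\in\Z^q$. To it we associate $\psi_Q(x)=R^{-j}\psi(R^jx-\iota)$. Set
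\[
N_j=\tfrac12R^{jq},\qquad h_j=\frac{256R}{c_0}\,\rho_{\lceil N_{j-1}/16\rceil}.
\]
The sequence $h_j$ is nonincreasing, and $\sum h_j^2<\infty$ by condensation.

Take $j_0$ large and $\varphi_{j_0-1}=0$. For $j\ge j_0$, let $\mathcal A_j$ consist of the first $N_j$ cubes of level $j$, in a fixed order, on which $|\nabla\varphi_{j-1}|\le1$ everywhere. Define
\[
f_j=\sum_{Q\in\mathcal A_j}\xi_Q\psi_Q,\qquad\varphi_j=\varphi_{j-1}+h_jf_j,
\]
where the $\xi_Q$ are new independent uniform signs.

We check that there are always enough such cubes. For $l<m$,
\[
\Big|\int\nabla f_l\cdot\nabla f_m\Big|=\Big|\int f_m\,\Delta f_l\Big|\le CR^{l-m}.
\]
Thus $\|\nabla\varphi_{j-1}\|_2^2\le C\sum_{l\ge j_0}h_l^2$ for every choice of signs. On a cube of level $j$, the oscillation of $\nabla\varphi_{j-1}$ is at most $C\sum_{j_0\le l<j}h_lR^{l-j}\le Ch_{j_0}$. For large $j_0$, these two bounds are at most $1/8$ and $1/2$ respectively. On every excluded cube we then have $|\nabla\varphi_{j-1}|>1/2$ throughout, so the excluded cubes have total volume at most $1/2$.

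We may also assume $h_{j_0}\le1$. By induction, $|\nabla\varphi_j|\le2$. The functions $\varphi_j$ converge uniformly to a $2$-Lipschitz function $\varphi$, and
\begin{equation}\label{tail}
\|\varphi-\varphi_j\|_{\L^\infty}\le2h_jR^{-j-1}.
\end{equation}

{\bf 2.} For large $k$, choose $j\ge j_0$ with $N_{j-1}/16<k\le N_j/16$. Then
\[
\rho_kk^{-1/q}<32R\,\rho_{\lceil N_{j-1}/16\rceil}R^{-j}=\frac{c_0}8h_jR^{-j}.
\]
Condition on all signs of levels below $j$. This fixes $\varphi_{j-1}$ and $\mathcal A_j$. If two realizations $\varphi,\varphi'$ differ in more than $N_j/4$ signs of level $j$, then (\ref{tail}) gives
\[
\|\varphi-\varphi'\|_1\ge\Big(\frac{c_0}4-\frac4R\Big)h_jR^{-j}\ge\frac{c_0}8h_jR^{-j}.
\]
The level $j$ signs of all realizations in $Y$ therefore lie in a Hamming ball of radius $N_j/4$. By Hoeffding's inequality \cite{Ho}, this ball has probability at most $e^{-N_j/8}\le4^{-k}$. This proves (\ref{ball}).

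{\bf 3.} In setting (A), take $q=n$ and
\[
u=\lambda\big(\varphi+3(x_1+\dots+x_n)\big),
\]
with $\lambda>0$ so small that $u\in\F$. Then $\|u-u'\|_p\ge\lambda\|\varphi-\varphi'\|_1$.

In settings (B) and (C), take $q=d$ and
\[
E_\varphi=\left\{(y,t)~\Big|~y\in(0,\lambda)^d,\ 0<t<\lambda\big(2+\varphi(y/\lambda)\big)\right\}.
\]
Since $|\varphi|\le1$ and $\mathrm{Per}(E_\varphi)\le C\lambda^d$, for small $\lambda$ we may take $u=M\chi_{E_\varphi}$ in (B) and $u=\chi_{E_\varphi}$ in (C). Moreover,
\[
|E_\varphi\triangle E_{\varphi'}|=\lambda^n\|\varphi-\varphi'\|_1 .
\]

In every setting, apply steps 1 and 2 with a sufficiently large constant multiple of $\rho$. For any code, the event $a_k(u)<\rho_k$ is then covered by at most $2^k$ events of the form (\ref{ball}), one for each element of $\mathcal C_k$. Its probability is at most $2^{-k}$ for large $k$. The Borel--Cantelli lemma gives (ii).
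\endproof

In terms of the accuracy $\ve$, the $\L^1$ cases read as follows.

\begin{corollary}
Let $q=n$ in setting (A) with $p=1$, and $q=n-1$ in setting (C). There is a code such that
\[
\liminf_{\ve\to0}\ \ve^q|\log\ve|^{q/2}K_\ve(u)=0\qquad\hbox{for every }u\in\mathcal S .
\]
In setting (A) it also satisfies $\ve^nK_\ve(u)\to0$ for every $u\in\mathcal S$. On the other hand, for every $s>q/2$ and every code, some $u\in\mathcal S$ satisfies
\[
K_\ve(u)\ge\ve^{-q}|\log\ve|^{-s}\qquad\hbox{for all sufficiently small }\ve>0 .
\]
\end{corollary}
{\bf Proof.} Apply (i) with $\rho_k=(\log(k+1))^{-1/2}$. For each $t>0$ and infinitely many $k$, we get $K_\ve(u)\le k$ at $\ve=t\rho_kk^{-1/q}$. This gives the first assertion.

Since $\err_k(u)$ is nonincreasing, $a_k(u)^2\le C\sum_{k/2\le l\le k}a_l(u)^2/l$. By (\ref{sum}) this tends to $0$ in setting (A), which gives the second.

For the third, apply (ii) with $\rho_k=(\log(k+1))^{-\sigma}$, where $1/2<\sigma<s/q$. Then $K=K_\ve(u)$ tends to infinity as $\ve\to0$, and $\ve\ge\rho_KK^{-1/q}$ whenever $K$ is large and finite. Hence $K\ge c\,\ve^{-q}|\log\ve|^{-q\sigma}$, which implies the claim.
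\endproof

The construction used for (ii) in setting (B) works for every $1\le p<\infty$. In particular, (ii) holds with that normalization at $p=p^*$. The proof of (i) uses $p\ne p^*$, and the matching upper estimate at this exponent is left open.

\end{document}
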